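# Efficiency of Largest Deficit First Prioritization Beyond the Subset Payoff Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft real-time applications that share resources can be prioritized by weighted Largest Deficit First ($\mathbf w$-LDF). For systems that are monotone in payoffs, Du and de Veciana showed that its efficiency ratio is at least the smallest subset payoff ratio $\sigma$, an analog of the local pooling factor. Their guarantee uses only expected payoffs. We ask how far it can be improved with no further information, in their model of bounded non-negative payoffs and requirements that accrue at a constant rate. We first prove a new inner bound on the feasibility region. We then show that, for infinitely many $n$, some monotone $n$-user system has $\sigma\le 1/(\sqrt n-1)$ but efficiency ratio $\Omega(1/\log^2 n)$ for every payoff distribution with the given means, every weight vector and every tie-breaking rule. For equal weights, a second family has $\sigma\le n^{-1+o(1)}$ and efficiency ratio $n^{-o(1)}$ for every such distribution. Since $\sigma\ge 1/n$ in monotone systems, the second gap has the best possible exponent.

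## 1. Introduction

Real-time applications on shared infrastructure usually specify a long-term Quality of Service (QoS) and tolerate some missed deadlines. A simple way to manage them is to rank users in each period by their QoS deficits and let the infrastructure favor those ranked first. This policy, Largest Deficit First (LDF), needs no model of the resources. Certifying that it will meet given requirements does need a model, and one would like that model to contain as little as possible.

Du and de Veciana [1] gave such a certificate using only the expected payoff of each user under each ranking. It consists of an inner bound $R_{\rm IB}$ on the feasibility region and, for monotone systems, a lower bound $\sigma$ on the efficiency ratio. Both hold for all payoff distributions, weights and tie-breaking rules. It is natural to expect that a guarantee against so many adversarial choices is tight, as its counterpart for wireless queues is [4]. We show that it can be too small by a polynomial factor in the number of users.

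The reason is that these bounds guard against every mixture of rankings among users with nearly equal deficits. However, a deficit grows by at most a fixed amount per period, so a user who receives a large payoff needs a long time to regain its rank. Some mixtures require the ranking to be reshuffled faster than this permits.

***Related Work.*** LDF is optimal for a single resource with geometric workloads [2]. For Longest Queue First, Dimakis and Walrand [3] introduced local pooling. They also showed that arrivals with non-zero variance can stabilize some systems in which local pooling fails. Our results need no randomness and include deterministic payoffs.

Joo, Lin and Shroff [4] proved that the efficiency ratio of greedy maximal scheduling equals the local pooling factor. Their converse constructs an arrival process, a freedom that the model of [1] does not offer.

The closest work on enlarging such inner bounds is by Li, Boyaci and Xia [5]. Their region $\Omega$ corresponds to condition (a) of Theorem 1 below. Their larger region $\Delta_C$ still excludes any rate vector that exceeds a mixture of schedules by the same amount in every coordinate, and their region for random arrivals has the same closure. We certify requirement vectors of exactly this excluded kind.

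Bramson [6] constructed a stable queueing network with an unstable fluid model. Our examples show a similar phenomenon for all distributions with the prescribed means. The proofs borrow fluid limits [7], the multiplicative update for online covering [8, 9], and the level-set extension of a set function [10].

***Our Contributions.*** First, we give an inner bound that contains the interior of $R_{\rm IB}$ and still depends only on expected payoffs. At a logarithmic cost, it examines only rankings that keep one group of users above another.

Second, we use it to show that the bound $\sigma$ can be too small by a factor $\Omega(\sqrt n/\log^2 n)$, simultaneously for all distributions and all weights.

Finally, for equal weights we show that the largest such factor is $n^{1-o(1)}$, along an infinite sequence of $n$. It never exceeds $n$.

***Paper Organization.*** Section 2 gives the model and Section 3 the new inner bound. Section 4 presents the two constructions, Section 5 discusses their scope, and Section 6 concludes. Proofs are in the Appendix.

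## 2. System Model

We use the model of [1]. The users are $N=\{1,\dots,n\}$, and a *priority decision* $\mathbf d$ is a ranking of them. A *prefix* of $\mathbf d$ is the set of its first $j$ users, for some $j$. We write $D(S)$ for the decisions that have $S$ as a prefix.

A *table* $P$ lists an expected payoff vector $\mathbf p(\mathbf d)\succeq\mathbf 0$ for each decision, and every user has a positive entry under some decision. A *payoff law* for $P$ assigns to each $\mathbf d$ a finitely supported distribution on $\mathbb R_+^n$ with mean $\mathbf p(\mathbf d)$.

In period $t$ a decision $\mathbf d(t)$ is chosen, and a fresh payoff vector $\mathbf V(t)$ is drawn from its distribution. Given requirements $\mathbf q$, the deficits evolve as
$$X_i(t+1)=[X_i(t)+q_i-V_i(t)]^+ .$$
For $\mathbf w\succ\mathbf 0$, the $\mathbf w$-LDF policy ranks users by decreasing $Y_i(t)=w_iX_i(t)$. Ties are broken by any stationary, possibly random, rule.

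**Definition 1.** A policy **fulfills** $\mathbf q$ if some bounded set of deficit vectors is reached in finite expected time from every initial state.

Under the rationality and irreducibility assumptions of [1], this implies positive recurrence. Let $C$ be the set of non-negative vectors dominated by a point of $\mathrm{Conv}(P)$. It equals the system feasibility region up to its boundary [1]. The *efficiency ratio* of a policy is the supremum of the $\gamma\in[0,1]$ such that the policy fulfills every vector in $\gamma C$.

**Definition 2.** The **guaranteed efficiency** $\gamma^*_{\mathbf w}(P)$ is the infimum of the efficiency ratio of $\mathbf w$-LDF over all payoff laws for $P$ and all tie-breaking rules. We set $\gamma^*(P)=\inf_{\mathbf w}\gamma^*_{\mathbf w}(P)$.

A table is *monotone* if $p_i(\mathbf d)\ge p_i(\mathbf d')$ whenever every user above $i$ in $\mathbf d$ is also above $i$ in $\mathbf d'$. Define
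$$R_{\rm IB}=\Big\{\mathbf q\succeq \mathbf 0:\ \exists\boldsymbol\alpha\succ\mathbf 0\ \ \forall S\ \ \forall \mathbf d\in D(S),\ \sum_{i\in S}\alpha_iq_i\le\sum_{i\in S}\alpha_ip_i(\mathbf d)\Big\},$$
$$\sigma(P)=\min_{S\ne\emptyset}\ \max_{\boldsymbol\alpha\in\mathbb R_+^S\setminus\{\mathbf 0\}}\frac{\min_{\mathbf d\in D(S)}\sum_{i\in S}\alpha_ip_i(\mathbf d)}{\max_{\mathbf d\in D(S)}\sum_{i\in S}\alpha_ip_i(\mathbf d)} .$$
By [1, Sections 3.2 and 3.5], every $\mathbf w$-LDF policy fulfills the interior of $R_{\rm IB}$, and its efficiency ratio is at least $\sigma(P)$ when $P$ is monotone. For monotone tables we thus have
$$1/n\le\sigma(P)\le\gamma^*(P)\le\gamma^*_{\mathbf 1}(P)\le1. \tag{1}$$
For the first inequality take $\alpha_i=1/\max_{\mathbf d}p_i(\mathbf d)$. The top user then contributes $1$, and no user contributes more.

## 3. Performance Analysis

We now describe which rankings an inner bound must take into account.

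**Definition 3.** An **$s$-cut** of $S$ is a pair $(U,U')$ of disjoint $s$-element subsets of $S$. A decision **respects** the cut if it ranks all of $U$ above all of $U'$.

**Theorem 1.** *Let $P$ be any table, let $\mathbf q\succ\mathbf 0$, and put $K=100\ln(2n)$. Suppose each non-empty $S\subseteq N$ satisfies one of the following.*

*(a) Some $\boldsymbol\alpha\in\mathbb R_+^S$ with $\sum_i\alpha_i\le1$ has $\sum_{i\in S}\alpha_ip_i(\mathbf d)/q_i>1$ for all $\mathbf d\in D(S)$.*

*(b) There is an integer $1\le s\le|S|/2$ with the following property. For every $s$-cut of $S$, some $\boldsymbol\alpha\in[0,1/s]^S$ with $\sum_i\alpha_i\le1$ has $\sum_{i\in S}\alpha_ip_i(\mathbf d)/q_i\ge K$ for all $\mathbf d\in D(S)$ that respect the cut.*

*Then for every payoff law, weight vector and tie-breaking rule, $\mathbf w$-LDF fulfills every $\mathbf q'$ with $\mathbf 0\preceq\mathbf q'\preceq\mathbf q$.*

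Every interior point of $R_{\rm IB}$ satisfies (a) for all $S$. The gain comes from (b), where $\boldsymbol\alpha$ may depend on the cut.

Intuitively, time splits into epochs during which some cut is respected. When the last such cut is lost, the deficits of most users must have been close, relative to the length of the epoch. Hence few users can collect much more in an epoch than their requirement over it and its neighbors. Condition (b) forces many users to do so. See Appendices A.1–A.3 for the proof.

## 4. Examples for $\mathbf w$-LDF's Efficiency

Both tables below have entries in $\{0,1\}$. A user with expected payoff $0$ is *blocked*, and the others are *served*. Since $C\subseteq[0,1]^n$, a policy that fulfills all $\mathbf q\preceq v\mathbf 1$ has efficiency ratio at least $v$.

### 4.1 Shuffled Systems and Arbitrary Weights

Let $n=m^2$, and split the users into *blocks* $B_1,\dots,B_m$ of size $m$. For each $b$, choose a function $\rho_b:N\to\{0,\dots,m\}$ that is $0$ on $B_b$ and maps every other block bijectively to $\{1,\dots,m\}$.

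**Definition 4.** In the **shuffled table**, user $u$ is blocked exactly when, for some $b$ with $u\notin B_b$, all users $u'$ with $\rho_b(u')<\rho_b(u)$ are ranked above $u$.

One can picture $m$ ways for the resources to become congested, each started by one block and spreading through the others in its own order. The table is monotone, since adding users above a blocked user keeps it blocked.

**Theorem 2.** *For every even $m\ge14$, the functions $\rho_b$ can be chosen so that*
$$\sigma(P)\le\frac1{\sqrt n-1}\qquad\text{and}\qquad\gamma^*(P)\ge v:=\frac1{50000\ln^2(2n)} .$$
*More precisely, every $\mathbf w$-LDF policy fulfills all $\mathbf q\preceq v\mathbf 1$ under every payoff law, whereas $x\mathbf 1\in R_{\rm IB}$ implies $x\le1/\sqrt n$.*

In other words, no choice of distributions, weights and ties comes close to realizing $\sigma$ on this table when $n$ is large. The proof, in Appendix A.4, draws the $\rho_b$ at random.

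### 4.2 Layered Systems and Equal Weights

For $k\ge1$ let $L=2^k$, $m=L^k$ and $n=Lm$. The users are pairs $(\ell,b)$, with *layer* $\ell\in\{1,\dots,L\}$ and *column* $b\in\{1,\dots,m\}$. Note that $L\le2^{\sqrt{\log_2n}}=n^{o(1)}$.

**Definition 5.** In the **layered table**, a user in layer $\ell$ is blocked exactly when the users above it include a complete column and all of layers $1,\dots,\ell-1$.

**Theorem 3.** *The layered table is monotone and has $\sigma(P)\le 2L/n$. With $W=\max_iw_i/\min_iw_i$,*
$$\gamma^*_{\mathbf w}(P)\ge\frac1{9WL^2(1+\ln n)} .$$
*On the other hand, the weights $w_{(\ell,b)}=m^\ell$ give $\gamma^*_{\mathbf w}(P)\le2L/n$.*

Thus $\gamma^*_{\mathbf 1}(P)/\sigma(P)\ge n^{1-o(1)}$, while by (1) this quotient is at most $n$ for every monotone table. The weights alone can also change the guaranteed efficiency by a factor $n^{1-o(1)}$.

The idea is that a payoff to a user in an early layer drops that user down the ranking, which releases the later layers. See Appendix A.5 for the proof.

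## 5. Some Issues of Scope

The usual fluid equations cannot give these results. In either table, $m$ decisions each serve a single block or column. With equal weights, using them equally often while all deficits stay tied solves the fluid equations. This solution grows linearly for $\mathbf q=x\mathbf 1$ whenever $x>1/m$.

The constant accrual of requirements is essential. In the shuffled table, suppose instead that one block per period, in rotation, receives a unit of extra requirement, and that all users receive a further $\varepsilon$. With deterministic payoffs and suitable ties, LDF serves only that block, and the deficits diverge at average requirement $1/m+\varepsilon$. This is the mechanism of [4], so there is no conflict with that result.

Our constants are not optimized, and the gaps appear only for large $n$. The upper bound in Theorem 3 uses deterministic payoffs and a chosen initial state, as Definition 1 permits.

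## 6. Conclusion

Expected payoffs can guarantee far more than $R_{\rm IB}$ and $\sigma$ reveal. For unweighted LDF on monotone systems, the largest possible improvement has exponent one in the number of users. For guarantees that hold for all weights, we have shown only that the exponent lies between $1/2$ and $1$. Determining it remains open.

## Appendix

### A.1 A Criterion for Fulfilling Requirements

Fix a payoff law, weights, a vector $\mathbf q\succ\mathbf 0$ and actual requirements $\mathbf q'\preceq\mathbf q$.

An *$S$-window* is an interval $[t_1,t_2)$ in which every decision lies in $D(S)$ and every deficit in $S$ exceeds the largest possible payoff. No deficit in $S$ is truncated during it. For such a window put
$$\tau=t_2-t_1,\qquad G=\max_{i\in S}\frac1{q_i}\sum_{t=t_1}^{t_2-1}V_i(t),\qquad\Delta=\sum_{t\in\{t_1,t_2\}}\Big(\max_{i\in S}Y_i(t)-\min_{i\in S}Y_i(t)\Big).$$
A *test rule* for $S$ computes a vector $\mathbf x(t)\in[0,2]^S$ from $\mathbf d(t_1),\dots,\mathbf d(t)$. We set $\mathbf x(t)=\mathbf 0$ once a decision leaves $D(S)$. For fixed $t_1$,
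$$M=\sum_{t=t_1}^{t_2-1}\langle\mathbf x(t),\mathbf V(t)-\mathbf p(\mathbf d(t))\rangle$$
is a martingale in $t_2$ with bounded increments.

**Lemma 1.** *Suppose there are $\varepsilon,c>0$ and a test rule for each $S$ such that every $S$-window on every sample path satisfies*
$$G\ge(1+\varepsilon)\tau-c(\Delta+|M|). \tag{2}$$
*Then $\mathbf w$-LDF fulfills $\mathbf q'$.*

*Proof.* Let $\|\cdot\|$ be the maximum norm. Put $y=\|\mathbf Y(0)\|$, $\theta=\varepsilon\min_iw_iq_i$ and $T=\lceil y/\theta\rceil$. Call a path *good* if $|M|\le T^{2/3}$ for all $S$ and all $0\le t_1<t_2\le T$. By Azuma's inequality and a union bound, the path is good with probability tending to $1$ as $y\to\infty$.

We claim that for large $y$ every good path has $\|\mathbf Y(T)\|\le y/4$. Otherwise take counterexamples with $y\to\infty$. The linearly interpolated paths $\mathbf Y(yt)/y$ are uniformly Lipschitz, so a subsequence converges uniformly on $[0,1/\theta]$ to a Lipschitz path $\bar{\mathbf Y}$. The function $f=\|\bar{\mathbf Y}\|$ has $f(0)=1$ and $f(1/\theta)\ge1/4$.

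Take an interior time $t$ at which $f(t)>0$ and $f$ and all $\bar Y_i$ are differentiable. Let $S=\{i:\bar Y_i(t)=f(t)\}$, so that $\bar Y_i'(t)=f'(t)$ for $i\in S$. For small $h>0$ and large $y$, the interval $[\lfloor yt\rfloor,\lfloor y(t+h)\rfloor)$ is an $S$-window. In it,
$$G\le\tau+\max_{i\in S}\frac{Y_i(t_1)-Y_i(t_2)}{w_iq_i}.$$
Divide (2) by $y$ and pass to the limit. The term $|M|/y$ vanishes, and the limit of $\Delta/y$ is $o(h)$. Letting $h\to0$ gives $f'(t)\le-\theta$. This holds at almost every time with $f>0$, so $f(1/\theta)=0$. The contradiction proves the claim.

On every path $\|\mathbf Y(T)\|=O(y)$. Hence there is $y_0\ge1$ such that $\mathrm E\|\mathbf Y(T)\|\le y/2$ whenever $y>y_0$. Iterating, the expected time to reach $\{\|\mathbf Y\|\le y_0\}$ is at most $2(1+1/\theta)y$. ∎

### A.2 An Online Covering Lemma

The vector $\boldsymbol\alpha$ in condition (b) depends on a cut that is known only in hindsight. We replace it by vectors computed online, using the update of [8, 9] with a cap.

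**Lemma 2.** *Let $1\le s\le|S|$. Vectors $\mathbf p_1,\mathbf p_2,\dots\in\mathbb R_+^S$ are revealed one at a time. Suppose an unknown $\boldsymbol\alpha\in[0,1/s]^S$ with $\sum_i\alpha_i\le1$ has $\langle\boldsymbol\alpha,\mathbf p_t\rangle\ge K$ for all $t$. Then one can compute $\mathbf x_t\in[0,2/s]^S$ from $\mathbf p_1,\dots,\mathbf p_t$, non-decreasing in $t$, such that*
$$\langle\mathbf x_t,\mathbf p_t\rangle\ge K,\qquad\sum_ix_{t,i}\le\Lambda:=1+2\ln(2n).$$

*Proof.* Start from $x_i=1/|S|$. When $\mathbf p$ is revealed, and for as long as $\langle\mathbf x,\mathbf p\rangle<K$, continuously increase each $x_i<2/s$ at rate $p_ix_i$. The total $\sum_ix_i$ grows at rate less than $K$. The quantity $\Psi=\sum_i\alpha_i\ln(|S|x_i)$ grows at rate
$$\sum_{i:\,x_i<2/s}\alpha_ip_i\ \ge\ K-\sum_{i:\,x_i=2/s}p_i/s\ \ge\ K-\langle\mathbf x,\mathbf p\rangle/2\ >\ K/2 .$$
Since $0\le\Psi\le\ln(2n)$, every update terminates, and the total grows by at most $2\ln(2n)$ overall. ∎

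### A.3 Proof of Theorem 1

Divide the payoffs, deficit and requirement of user $i$ by $q_i$, and multiply $w_i$ by $q_i$. The policy is unchanged, so we may assume $\mathbf q=\mathbf 1$. Then $Y_i$ rises by at most $w_i$ per period. We verify (2) for each of the finitely many sets $S$.

Under (a), take $\mathbf x(t)=\boldsymbol\alpha$. Then $G\ge\sum_t\langle\boldsymbol\alpha,\mathbf V(t)\rangle\ge(1+\varepsilon)\tau-|M|$ for some $\varepsilon>0$.

Now assume (b) and fix an $S$-window. All users mentioned below belong to $S$.

**Step 1: epochs and the test rule.** Let $u_0=t_1$. Let $u_e$ be the first $t>u_{e-1}$ such that no $s$-cut is respected by all of $\mathbf d(u_{e-1}),\dots,\mathbf d(t)$. Truncate this sequence at $u_E=t_2$. *Epoch* $e$ is the interval $[u_{e-1},u_e)$, of length $\ell_e$. Put $\ell_0=\ell_{E+1}=0$.

The decisions in one epoch respect a common cut. By (b), we may apply Lemma 2 afresh in each epoch to the vectors $\mathbf p(\mathbf d(t))$. This defines a test rule with
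$$\sum_t\langle\mathbf x(t),\mathbf V(t)\rangle\ge K\tau-|M|. \tag{3}$$

**Step 2: a level for each epoch.** Let $1\le e<E$. Throughout $[u_{e-1},u_e]$ we have $a_i\le Y_i(t)\le b_i$, where
$$a_i=Y_i(u_e)-w_i\ell_e,\qquad b_i=Y_i(u_{e-1})+w_i\ell_e .$$
Let $z_e$ be the $s$-th largest $a_i$. Fewer than $s$ users have $a_i>z_e$. Fewer than $s$ users have $b_i<z_e$ as well. Otherwise $s$ of them, together with $s$ users having $a_i\ge z_e$, would form a cut respected throughout $[u_{e-1},u_e]$.

Set $z_0=\max_iY_i(t_1)$ and $z_E=z_{E+1}=\min_iY_i(t_2)$, and consider the inequalities
$$z_{e+1}-w_i\ell_{e+1}\ \le\ Y_i(u_e)\ \le\ z_e+w_i\ell_e . \tag{4}$$
For each $0\le e<E$, fewer than $2s$ users violate (4). The upper inequality holds for all users at $e=0$. The lower one holds for all users at $e=E-1$ and $e=E$.

**Step 3: the levels move little.** Let $\omega$ be the $2s$-th smallest weight. For each $0\le e<E$, some user of weight at most $\omega$ satisfies (4). Hence $z_{e+1}-z_e\le\omega(\ell_e+\ell_{e+1})$, and the increases of the sequence $(z_e)$ total at most $2\omega\tau$.

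Considering the user of smallest weight gives $z_0-z_E\le\omega G+\Delta$. Therefore the numbers $\delta_e=(z_e-z_{e+1})^+/\omega$ satisfy
$$\sum_{e=0}^E\delta_e\le2\tau+G+\Delta/\omega .$$
Put $\lambda_e=\ell_{e-1}+\ell_e+\ell_{e+1}+\delta_{e-1}+\delta_e$. Then
$$\bar\lambda:=\sum_{e=1}^E\lambda_e\le7\tau+2G+2\Delta/\omega . \tag{5}$$

**Step 4: payoffs within epochs.** Fix a user with $w_i\ge\omega$. Split the window at every interior time $u_e$ at which this user satisfies (4). On a resulting piece $[u_a,u_b)$, the upper inequality of (4) holds at $a$ and the lower one holds at $b$. So the user's payoff on the piece is at most
$$(u_b-u_a)+\frac{Y_i(u_a)-Y_i(u_b)}{w_i}\ \le\ \sum_{e=a}^{b+1}\ell_e+\sum_{e=a}^{b}\delta_e\ \le\ \sum_{e=a+1}^b\lambda_e .$$
Call an epoch *exceptional* for this user if its piece contains at least two epochs. The user then violates (4) at an interior endpoint of the epoch, so each epoch is exceptional for fewer than $4s$ users.

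We now bound the left side of (3) in three parts.

- In a non-exceptional epoch $e$, a user with $w_i\ge\omega$ receives at most $\lambda_e$. Within the epoch, $\mathbf x(t)$ is dominated by its final value, whose coordinates sum to at most $\Lambda$. These terms contribute at most $\Lambda\bar\lambda$.
- The payoffs in exceptional epochs total at most $4s\bar\lambda$. Since $x_i\le2/s$, they contribute at most $8\bar\lambda$.
- Fewer than $2s$ users have $w_i<\omega$. They contribute at most $4G$.

Combining these with (3) and (5),
$$(2\Lambda+20)\,G\ \ge\ (K-7\Lambda-56)\,\tau-2(\Lambda+8)\Delta/\omega-|M| .$$
Condition (b) forces $n\ge2$, so $K=100\ln(2n)>85+18\ln(2n)=9\Lambda+76$. This gives (2), and Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2

**The bounds on $\sigma$ and $R_{\rm IB}$.** A decision that sorts users by increasing $\rho_b$ serves exactly $B_b$. Averaging over $b$ shows that $\frac1m\mathbf 1\in\mathrm{Conv}(P)$. Taking $S=N$ gives the claim about $R_{\rm IB}$.

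Now place one uniformly random user from each block in the last $m$ positions. No other user has a complete block above it, so the mean payoff vector dominates $(1-\frac1m)\mathbf 1$. Comparing the two mixtures for $S=N$ gives $\sigma\le1/(m-1)$.

**Choosing the table.** For an $m$-element set $U'$, put
$$r_b=\min_{u\in U'}\rho_b(u),\qquad Q_b=\{u:1\le\rho_b(u)\le r_b\}.$$

**Lemma 3.** *The $\rho_b$ can be chosen so that, for all disjoint $U,U'$ with $|U|\ge m=|U'|$,*
$$\sum_b|U\cap Q_b|\le60|U|\ln n,\qquad\sum_br_b\le60m\ln n+m .$$

*Proof.* Choose all the bijections independently and uniformly. Fix $U,U'$ with $|U|=m$. The variables $Z_b=|U\cap Q_b|$ are independent. If $U'$ meets $B_b$, then $Z_b=0$.

Otherwise let $1\le a\le m$ and $j=\lfloor a/10\rfloor$. The event $Z_b\ge a$ requires either that $r_b>j$, or that $a$ users of $U\setminus B_b$ have $\rho_b\le j$. Sampling without replacement only lowers the probability that given users all take values in a given set. Hence
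$$\Pr(Z_b\ge a)\le\Big(1-\frac jm\Big)^m+\binom ma\Big(\frac jm\Big)^a\le e^{-j}+\Big(\frac e{10}\Big)^a\le4e^{-a/10}.$$
It follows that $\mathrm E\,e^{Z_b/20}\le4/(1-e^{-1/20})<e^5$, and so
$$\Pr\Big(\sum_bZ_b>60m\ln n\Big)\le e^{5m}n^{-3m}.$$
There are at most $n^{2m}$ pairs $(U,U')$, and $n\ge196>e^5$. Some choice therefore works for all pairs with $|U|=m$. Averaging over $m$-element subsets extends the first inequality to larger $U$.

For the second inequality, take $U=N\setminus U'$. Then $|U|=m(m-1)$ and $|U\cap Q_b|\ge(m-1)(r_b-1)$. ∎

Fix a table given by Lemma 3.

**Lemma 4.** *Let $U,U'$ be disjoint with $|U|\ge m=|U'|$. There is $\boldsymbol\varphi\in[0,3/m]^N$ with $\sum_u\varphi_u\le121\ln n$ such that the following holds. If $\mathbf d$ ranks $U$ above $U'$, and $A$ is its shortest prefix containing $U$, then $\sum_{u\in A}\varphi_up_u(\mathbf d)\ge1/4$.*

*Proof.* For $u\in B_b$ let
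$$\varphi_u=\frac{\mathbb 1\{u\in U\}}{|U|}+\frac{|U\cap Q_b|}{m|U|}+\frac{r_b}{m^2}.$$
Each term is at most $1/m$. By Lemma 3, the total is at most $2+120\ln n\le121\ln n$.

Suppose $u\in A$ is blocked through $b$. Then all of $B_b$ is above $u$. Moreover $u\in Q_b$, because no user of $U'$ is above $u$. We distinguish three cases.

*Case 1: at least half of $U$ is served.* The first term contributes at least $1/2$.

*Case 2: some block has at least $m/2$ blocked users in $A$.* Let $A'\subseteq A$ be the shortest prefix in which some block $B_c$ has $m/2$ blocked users. By minimality, every block contained in $A'$ has at least $m/2$ served users. Since $|Q_b\cap B_c|\le r_b$, we have $\sum_{b:\,B_b\subseteq A'}r_b\ge m/2$. The third term therefore contributes at least $1/4$.

*Case 3: neither holds.* More than half of $U$ is blocked, so $\sum_{b:\,B_b\subseteq A}|U\cap Q_b|\ge|U|/2$. Each of these blocks has at least $m/2$ served users. The second term contributes at least $1/4$. ∎

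**Applying Theorem 1.** Take $\mathbf q=v\mathbf 1$. Suppose $\mathbf d\in D(S)$ ranks $U\subseteq S$ above $U'$, with $U,U'$ as in Lemma 4. Then $A\subseteq S$. Let $\boldsymbol\alpha$ be the restriction of $\boldsymbol\varphi/(121\ln n)$ to $S$. Its coordinates are at most $1/m$, their sum is at most $1$, and
$$\sum_{i\in S}\alpha_ip_i(\mathbf d)/v\ \ge\ \frac1{484\,v\ln n}\ \ge\ K .$$
Every non-empty $S$ now falls under one of three cases.

- If $|S|<m$, then $S$ contains no block. All its users are served under $D(S)$, so (a) holds.
- If $m\le|S|\le n-m$, take $U=S$ and any $m$ users outside $S$ as $U'$. Then (a) holds.
- If $|S|>n-m$, then (b) holds with $s=m$.

Theorem 1 gives the result. ∎

### A.5 Proof of Theorem 3

Monotonicity is immediate from Definition 5. Ranking column $b$ first and the remaining users by increasing layer serves exactly column $b$. Hence $\frac1m\mathbf 1\in\mathrm{Conv}(P)$. Ranking a uniformly random layer last serves all the other layers, so $(1-\frac1L)\mathbf 1\in C$. Thus $\sigma\le2/m=2L/n$.

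**A set function.** Repeatedly halving $\{1,\dots,L\}$ gives $2L-1$ dyadic intervals of layers. For such an interval $I$, let $N_I(A)$ count the columns $b$ with $(\ell,b)\in A$ for all $\ell\in I$. With $H(j)=\sum_{i=1}^j1/i$, define
$$h(A)=\#\{\text{layers contained in }A\}+H(|A|)+L\sum_IH(N_I(A)).$$
Every term is non-decreasing in $A$. Also $h(\emptyset)=0$ and $h(N)\le\bar h:=3L^2(1+\ln n)$.

**Lemma 5.** *For each non-empty $S$ and each $\mathbf d\in D(S)$, there is a non-empty set $J\subseteq S$ of served users such that*
$$h(A)-h(A\setminus T)\ge|T\cap J|/|J|$$
*for every prefix $A\subseteq S$ of $\mathbf d$ and every $T\subseteq A$.*

*Proof.* Since $h$ is non-decreasing, it suffices to treat non-empty $T\subseteq A\cap J$. If $S$ contains no complete column, take $J=S$ and use the term $H(|A|)$.

Otherwise let $A_\ell$ be the shortest prefix within $S$ that contains a complete column and layers $1,\dots,\ell-1$. If there is none, let $A_\ell=S$. These prefixes increase with $\ell$, and every user of $A_\ell$ in layer $\ell$ or higher is served.

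Put $\nu(I)=N_I(A_{\min I})$, so that $\nu(\{1,\dots,L\})\ge1$. Starting from this interval, move to one of its halves whenever doing so multiplies $\nu$ by more than $L$. Making $k$ moves would give $\nu>L^k=m$, which is impossible. So we stop at an interval $I$ with lower half $I_1$ and upper half $I_2$ such that
$$\nu:=\nu(I)\ge1,\qquad\nu(I_1)\le L\nu,\qquad\nu(I_2)\le L\nu .$$
From each of the $\nu$ columns counted by $\nu(I)$, select the lowest-ranked user among the layers in $I_1$. These $\nu$ users form $J$, and all of them are served. There are three cases for $A$.

- If $A\subseteq A_{\min I}$, removing $T$ lowers $N_{I_1}(A)$ by $|T|$. Moreover $N_{I_1}(A)\le\nu(I_1)\le L\nu$.
- If $A_{\min I}\subseteq A\subseteq A_{\min I_2}$, removing $T$ lowers $N_I(A)$ by $|T|$. Moreover $N_I(A)\le N_{I_2}(A)\le\nu(I_2)\le L\nu$.
- If $A\supsetneq A_{\min I_2}$, then $A$ contains every layer in $I_1$. Removing $T$ breaks a complete layer.

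In the first two cases $h$ falls by at least $L|T|/(L\nu)$. In the third it falls by at least $1\ge|T|/\nu$. ∎

**The lower bound.** Let $v=1/(3W\bar h)$ and $\mathbf q=v\mathbf 1$. As test rule, take the uniform probability vector on the set $J$ given by Lemma 5 for $\mathbf d(t)$. Define
$$\Phi(\mathbf Y)=\int_0^\infty h(\{i\in S:Y_i>z\})\,dz .$$
This function is non-decreasing. Raising all coordinates by $a$ raises it by at most $a\bar h$.

In an $S$-window, each set $\{i\in S:Y_i(t)>z\}$ is a prefix of $\mathbf d(t)$. The payoff $V_i(t)$ removes user $i$ from these sets for a range of $z$ of length $w_iV_i(t)$. Integrating Lemma 5 over $z$, and then adding the requirements, gives
$$\Phi(\mathbf Y(t+1))\le\Phi(\mathbf Y(t))-w_{\min}\langle\mathbf x(t),\mathbf V(t)\rangle+v\,w_{\max}\bar h .$$
Over the window no coordinate in $S$ falls by more than $v\,w_{\max}G$. Since $\langle\mathbf x(t),\mathbf p(\mathbf d(t))\rangle=1$, summing yields
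$$\tau-|M|\ \le\ vW\bar h\,(\tau+G)\ =\ (\tau+G)/3 .$$
Thus $G\ge2\tau-3|M|$. By Lemma 1, every $\mathbf q'\preceq v\mathbf 1$ is fulfilled.

**The upper bound.** Give layer $\ell$ the weight $m^\ell$ and the requirement $1/m+\varepsilon m^{-\ell}$, and let payoffs be deterministic. Consider the path
$$Y_{(\ell,b)}(t)=m^L+\varepsilon t-m^{\ell-1}\big((b-t)\bmod m\big).$$
At time $t$ it ranks column $b\equiv t \pmod m$ first, followed by the other users in order of layer. Exactly that column is served, and substitution shows that the path obeys the deficit recursion.

The path diverges. Starting it at a late enough time, it avoids any given bounded set, so these requirements are not fulfilled. They lie in $2(1/m+\varepsilon)C$, because $\frac12\mathbf 1\in C$. Letting $\varepsilon\to0$ gives $\gamma^*_{\mathbf w}(P)\le2/m=2L/n$. ∎
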